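# The Exact Cost of Random Consensus in Robust PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Random consensus methods for robust PCA search a corrupted rank-$r$ matrix for an uncorrupted minor. This paper asks how much can be gained by testing larger, corrupted blocks, and answers the question to first order in the exponent. Suppose the data are generic and an adversary corrupts a fraction $C/r$ of each row. If $C<(\ln 2)^2$, then with high probability a single random block of side at most $3r$ is singular, and its kernels locate an uncorrupted minor. This gives exact recovery in polynomial time, at any coherence, where the earlier guarantee was exponential in $r$. If $C>(\ln 2)^2$, then $e^{(\varphi(C)+o(1))r}$ blocks suffice, for an explicit function $\varphi$. No adaptive method based on rank tests has a better threshold or a smaller exponent. The main step is to show that adversarially placed errors are no worse for these tests than random ones.

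## 1 Introduction

Robust principal component analysis seeks the column space of a rank-$r$ matrix after some of its entries have been grossly corrupted. Convex programs solve this problem when the matrix is incoherent [1, 2]. For errors in arbitrary locations, convex and nonconvex methods tolerate a fraction of order $1/(\mu r)$ in each row and column, where $\mu$ is the coherence [3, 4]. These guarantees disappear as $\mu$ grows.

Pimentel-Alarcón and Nowak [5] replaced incoherence by genericity. Their algorithm, R2PCA, adapts RANSAC [6]. It draws $(r+1)\times(r+1)$ minors until one is singular, which happens exactly when the minor is free of errors. Such a minor has about $r^2$ entries, so their running time bound is polynomial in $r$ only at error rates $O((\log r)/r^2)$. At a rate of about $1/(2r)$ per row, their bound is $2^{r+1}$ draws for each piece of the subspace.

However, a larger block can contain many errors and still be singular. This raises a question: *which blocks should a consensus method test, and how many tests does the best choice need?*

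The closest earlier idea is due to Hardt and Moitra [7] (see also [8]). In their setting whole columns are outliers. They draw more columns than RANSAC would, and read the inliers off a kernel vector. Applied to a random set of rows, their count of clean columns already gives singular blocks up to an error rate of about $1/(er)$. Entrywise errors have more structure than this count uses. What matters is their *matching number*, the least number of rows and columns that cover them.

Our contribution is the exact threshold $(\ln2)^2/r$ and the exact exponent beyond it. One simple algorithm attains both on every error pattern, and we prove a matching lower bound for all adaptive rank tests. The typical matching number of a *random* pattern is classical [9, 10], and its analysis relies on the pattern being locally a tree. Adversarial patterns can be full of short cycles, and the exponent depends on exponentially rare blocks. We deal with both issues through a correlation inequality.

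## 2 Model and Main Results

We observe the $d\times n$ matrix

$$\mathbf M=\mathbf L+\mathbf S,\qquad \mathbf L=\mathbf U\mathbf\Theta,$$

where $\mathbf U\in\mathbb R^{d\times r}$, $\mathbf\Theta\in\mathbb R^{r\times n}$, and $\mathbf S$ vanishes outside a set $G$ of *corrupted* positions. The other positions are *clean*. We want to find $U=\operatorname{span}\mathbf U$. Our assumptions are as follows.

**(A1)** Given $G$, the entries of $\mathbf U$, of $\mathbf\Theta$, and of $\mathbf S$ on $G$ have a joint density.

**(A2)** Each row has at most $pn$ corrupted positions, where $p=C/r$.

**(A3)** $C>0$ is fixed, $r\to\infty$, and $\min(d,n)/r\to\infty$.

**A1** is the genericity assumption of [5], written in coordinates. **A2** leaves the locations of the errors to an adversary. All asymptotic estimates are uniform over the patterns it allows, and constants may depend on $C$.

A *rank test* chooses matrices $\mathbf P,\mathbf Q$ and learns $\operatorname{rank}(\mathbf{PMQ})$. The rank of a submatrix is a special case. A *consensus method* is a randomized, adaptive procedure that accesses $\mathbf M$ only through rank tests, and then names a set of positions. It *succeeds* if these positions are all clean and their values determine $U$. The search phase of R2PCA is an example.

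Define

$$\psi(\lambda)=(1-\lambda^{-2})\ln^2(1+\lambda),\qquad \varphi(C)=\max_{\lambda\ge1}\Big\{2\ln\lambda-\frac{\psi(\lambda)}{C}\Big\}.$$

The function $C\varphi(C)$ is finite and convex, so $\varphi$ is continuous. Our first result concerns Algorithm 1 below, a consensus method that draws random $k\times k$ blocks. It is proved in Appendix A.

**Theorem 1.** *Assume* **A1**–**A3**, *and fix $\varepsilon>0$. There are parameters $k=O(r)$ and $\gamma>0$ such that, for all large $r$, Algorithm 1 returns a basis of $U$ with probability $1$. The expected number of blocks it draws is*

1. *$1+e^{-\Omega(r)}$ if $C<(\ln2)^2$, in which case we can take $k\le3r$ and $\gamma=1/2$;*
2. *at most $e^{(\varphi(C)+\varepsilon)r}$ if $C\ge(\ln 2)^2$.*

*Besides one test per block, it makes $O(d+n)$ tests in expectation, all on submatrices of side $O(r)$.*

In particular, below the threshold $(\ln2)^2\approx0.4805$, recovery takes $O((d+n)r^3)$ expected arithmetic operations.

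Our second result is a converse, valid at every size. It is proved in Appendix B, together with the corollary.

**Theorem 2.** *Let $d,n>r$. Let each position be corrupted independently with probability $p=C/r$, and assume* **A1**. *A consensus method that makes at most $N$ rank tests succeeds with probability at most*

$$N(d+1)\,e^{-\varphi(C)r}+e^{-Cd}.$$

**Corollary 1.** *Assume* **A1** *and* **A3**, *with $\ln(d+n)=o(r)$ and $r\ln d=o(n)$ (for example, $d=n=r^2$). The least number of tests with which a consensus method can succeed with probability at least $1/2$ on every pattern satisfying* **A2** *is*

$$e^{(\varphi(C)+o(1))\,r}.$$

*Moreover, $\varphi(C)=0$ if and only if $C\le(\ln 2)^2$, and $\varphi(C)<C$ for every $C>0$.*

**Remark 1.** Under random errors, an $(r+1)\times(r+1)$ minor is clean with probability $e^{-(C+o(1))r}$. Minimal samples are therefore exponentially suboptimal at every $C$. Ignoring subexponential factors, the numbers of draws are approximately as follows.

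| $C$ | $0.48$ | $0.5$ | $1$ | $2$ |
|---|---|---|---|---|
| Minimal minors | $1.62^r$ | $1.65^r$ | $2.72^r$ | $7.4^r$ |
| Optimal blocks | $1$ | $1.002^r$ | $1.67^r$ | $5.9^r$ |

**Remark 2.** Once $U$ is known, the second part of R2PCA recovers $\mathbf L$ and $\mathbf S$ column by column. A column with a fraction $O(1/r)$ of errors takes $O(1)$ expected trials.

## 3 Algorithm

A *block* $(I,J)$ consists of a set $I$ of rows and a set $J$ of columns. We write $I+i$ and $I-i$ for adding and deleting an element. Let $\nu(I,J)$ be the largest number of corrupted positions in $I\times J$ with no two in the same row or column. The *slack* of the block is

$$\delta(I,J)=|I|-\nu(I,J).$$

A row or column of the block is *spare* if deleting it leaves $\nu$ unchanged. The next lemma, a variant of Edmonds' formula for generic rank [11], describes what a rank test reveals.

**Lemma 1.** *Under* **A1**, *with probability $1$, every block satisfies*

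$$\operatorname{rank}\mathbf M_{I,J}=\min\{|I|,\ |J|,\ r+\nu(I,J)\}.$$

*Hence a square block is singular if and only if $\delta>r$. In that case its spare rows $A$ and spare columns $B$ are exactly those whose deletion preserves the rank. Furthermore, $|A|,|B|\ge r+1$, and $A\times B$ is clean.*

So a singular block, even a corrupted one, reveals a clean minor. The next lemma is our main technical result. It shows that every pattern has many blocks with large slack.

**Lemma 2.** *Assume* **A2** *and* **A3**. *Fix $\lambda\ge1$ and $\varepsilon>0$, and put*

$$\beta=\ln(1+\lambda),\qquad k=\Big\lfloor\frac{(1+1/\lambda)\beta}{p}\Big\rfloor,\qquad \xi=\beta-\frac{\beta(\lambda-\beta)}{\lambda^2}.$$

*A uniformly random $k\times k$ block satisfies*

$$\mathsf P\Big(\delta\ge\frac{\xi-\varepsilon}{p}\Big)\ \ge\ \exp\Big(-\frac{2\xi\ln\lambda-\psi(\lambda)+o(1)}{p}\Big).$$

At $\lambda=1$ the right side is $e^{-o(r)}$ and $\xi=(\ln2)^2$. This is the source of the threshold.

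The expensive search is needed only once. The clean minor identifies a pool of columns that are clean on its rows. Within that pool, each remaining piece of $U$ takes a constant expected number of trials, and the pieces are joined as in [5].

> **Algorithm 1: Consensus on corrupted blocks**
>
> **Input:** $\mathbf M$, rank $r$, block size $k$, pool fraction $\gamma$.
>
> **Part 1: Find a pool.**
>
> 1. Draw uniformly random $k\times k$ blocks until one is singular.
> 2. Find its spare rows $A$ and spare columns $B$, using $2k$ tests.
> 3. Choose $R\subseteq A$ with $r+1$ elements and $F\subseteq B$ with $r$ elements.
> 4. Let $H=F\cup\{j\notin F:\operatorname{rank}\mathbf M_{R,F+j}=r\}$. If $|H|<\gamma n$, return to step 1.
>
> **Part 2: Build the basis.**
>
> 5. Choose $R'\subset R$ with $r$ elements, and set $\hat{\mathbf U}_{R'}$ to the identity.
> 6. For each row $i\notin R'$, draw uniformly random sets $\omega\subseteq H$ of size $r+1$ until $\operatorname{rank}\mathbf M_{R'+i,\omega}=r$. Then solve $\hat{\mathbf U}_i\mathbf M_{R',\omega}=\mathbf M_{i,\omega}$.
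>
> **Output:** $\hat{\mathbf U}$.

## 4 More about the Assumptions

Theorem 1 places no restriction on coherence, on the condition number, or on the number of errors in a column. In exchange, it needs generic values and exact rank tests, as does the main theorem of [5]. We make no claim about noisy data. The guarantees in [3, 4] allow arbitrary error values, so Theorem 1 does not subsume them.

Theorem 2 is unconditional, but it concerns rank tests only. It covers rectangular blocks, adaptive choices, and arbitrary linear combinations of rows and columns. It does not cover nonlinear maps of the data, such as the tensor powers used for outlier columns in [12], or methods that use the magnitudes of the entries. Indeed, convex programming corrects a constant fraction of random errors in incoherent matrices [1]. Theorem 2 shows that no consensus method can do so with subexponentially many tests, even when the factors are Gaussian.

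## 5 Conclusions

The best sample for random consensus in robust PCA is neither minimal nor clean. One corrupted block suffices up to the error rate $(\ln2)^2/r$. Beyond that rate, the optimal number of rank tests grows with exponent $\varphi(C)$. Neither adaptive testing nor adversarial placement of the errors changes this exponent.

## References

[1] E. Candès, X. Li, Y. Ma and J. Wright, *Robust principal component analysis?*, Journal of the ACM, 2011.

[2] V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky, *Rank-sparsity incoherence for matrix decomposition*, SIAM Journal on Optimization, 2011.

[3] D. Hsu, S. Kakade and T. Zhang, *Robust matrix decomposition with sparse corruptions*, IEEE Transactions on Information Theory, 2011.

[4] P. Netrapalli, U. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain, *Non-convex robust PCA*, Advances in Neural Information Processing Systems, 2014.

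[5] D. Pimentel-Alarcón and R. Nowak, *Random consensus robust PCA*, AISTATS, 2017.

[6] M. Fischler and R. Bolles, *Random sample consensus*, Communications of the ACM, 1981.

[7] M. Hardt and A. Moitra, *Algorithms and hardness for robust subspace recovery*, Conference on Learning Theory, 2013.

[8] E. Arias-Castro and J. Wang, *RANSAC algorithms for subspace recovery and subspace clustering*, arXiv:1711.11220, 2017.

[9] R. Karp and M. Sipser, *Maximum matchings in sparse random graphs*, FOCS, 1981.

[10] C. Bordenave, M. Lelarge and J. Salez, *Matchings on infinite graphs*, Probability Theory and Related Fields, 2013.

[11] J. Edmonds, *Systems of distinct representatives and linear algebra*, Journal of Research of the National Bureau of Standards, 1967.

[12] A. Bhaskara, A. Chen, A. Perreault and A. Vijayaraghavan, *Smoothed analysis in unsupervised learning via decoupling*, FOCS, 2019.

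[13] C. Fortuin, P. Kasteleyn and J. Ginibre, *Correlation inequalities on some partially ordered sets*, Communications in Mathematical Physics, 1971.

[14] J. Blömer, R. Karp and E. Welzl, *The rank of sparse random matrices over finite fields*, Random Structures & Algorithms, 1997.

[15] A. Coja-Oghlan, A. Ergür, P. Gao, S. Hetterich and M. Rolvien, *The rank of sparse random matrices*, arXiv:1906.05757, 2019.

## A Proof of Theorem 1

### A.1 Proof of Lemma 1

A nonzero minor of $\mathbf S$ has a nonzero term in its expansion, so $\operatorname{rank}\mathbf S_{I,J}\le\nu$. Thus $\operatorname{rank}\mathbf M_{I,J}$ is at most $m=\min\{|I|,|J|,r+\nu\}$.

Conversely, extend a maximum matching of corrupted positions to $m$ positions of $I\times J$ in distinct rows and columns. Put ones in $\mathbf S$ on the matching, ones in $\mathbf L$ on the other $m-\nu\le r$ positions, and zeros elsewhere. This gives rank $m$. So some $m\times m$ minor is a nonzero polynomial in the variables of **A1**, and it is almost surely nonzero.

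In a singular $k\times k$ block we have $r+\nu\le k-1$. Deleting a row or column therefore preserves the rank exactly when it preserves $\nu$. A maximum matching misses $k-\nu\ge r+1$ rows and as many columns, and all of these are spare.

By König's theorem, some $\nu$ rows and columns cover all the errors in the block. None of them is spare, since deleting one leaves a cover of size $\nu-1$. Hence $A\times B$ is clean. $\square$

### A.2 Proof of Lemma 2

Let $\Gamma_j$ be the set of rows corrupted in column $j$, and let $A=A(I,J)$ be the set of spare rows. We use two facts.

**(F1)** Deleting a row lowers $\delta$ by one if the row is spare, and by zero otherwise. Adding a column $j$ lowers $\delta$ by one if $\Gamma_j$ meets $A$, and by zero otherwise. For the second claim, note that a larger matching must consist of a position $(i,j)$ and a maximum matching of $(I,J)$ that avoids row $i$.

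**(F2)** The map $I\mapsto\nu(I,J)$ is the rank function of the rows of a generic matrix supported on the corrupted positions in $J$. Hence $\delta$ is supermodular in $I$, and a spare row stays spare when rows are added.

Set

$$u=e^{-\beta}=\frac1{1+\lambda},\quad c=\Big(1+\frac1\lambda\Big)\beta,\quad \kappa=1-\lambda^{-2},\quad D=1-u(1+\beta)=u(\lambda-\beta).$$

Since $\beta<\lambda$, we have $D>0$ and $c<1+\beta$.

We will show that, after smoothing, adding a column to a block with $s$ rows is no worse than the following move. With probability $D$, lose one unit of slack. With probability $ups$, lose a random row. Otherwise, do nothing. This move does not depend on the pattern.

**Step 1: Smoothing.** Fix a constant $K\ge1$ with $K\varepsilon>2\xi\ln\lambda-\psi(\lambda)+1$. Let

$$g(y)=\exp\big(-2K\sqrt{y^2+r}\big),\qquad f(y)=\exp\big(-K\sqrt{\min(y,0)^2+r}\big).$$

The derivative of $\ln f$ lies in $[0,K]$, and that of $\ln g$ lies in $[-2K,2K]$. Both derivatives are $O(r^{-1/2})$-Lipschitz.

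Let $\delta_{a,b}$ be the slack of a uniformly random $a\times b$ block, and define

$$Z_b(s,t)=\sum_{a=0}^d g(a-s)\,\mathsf E f(\delta_{a,b}-t).$$

The estimates in Steps 1–3 are uniform over integers $0\le b<k$, real $t$, and real $s$ with $\beta/2\le ps\le c$.

Normalizing the terms of $Z=Z_b(s,t)$ gives a probability distribution on blocks with $b$ columns:

$$\pi(I,J)=\frac{g(|I|-s)\,f(\delta(I,J)-t)}{Z\binom d{|I|}\binom nb}.$$

By **F1**, changing $a$ by one changes $\mathsf Ef(\delta_{a,b}-t)$ by a factor of at most $e^K$. Comparison with the term $a=\lfloor s\rfloor$ gives

$$\pi(|I|=a)\le e^{O(\sqrt r)-K|a-s|},\qquad\text{and so}\qquad \mathsf E_\pi\big||I|-s\big|=O(\sqrt r).\tag{1}$$

In Steps 2 and 3, $(I,J)$ has law $\pi$, and $j$ is a uniformly random column outside $J$. Put

$$X=|\Gamma_j\cap A|,\qquad \Delta=1-\frac{f(\delta-t-1)}{f(\delta-t)}\in[0,1].$$

**Step 2: A correlation inequality.** We claim that

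$$\mathsf E[\Delta\mathbf 1_{X>0}]\le D\,\mathsf E[\Delta]+u\,\mathsf E[\Delta X]+o(1).\tag{2}$$

Write $T=I\cap\Gamma_j$ and $I_0=I\setminus\Gamma_j$. Fix a constant $\Lambda$, and call $(I_0,J,j)$ *typical* if

$$|\Gamma_j|\le\Lambda pd\quad\text{and}\quad s/2\le|I_0|\le2s.$$

By **A2**, at most $n/\Lambda$ columns violate the first condition, and $\mathsf E|T|\le\mathsf E|I|\cdot pn/(n-b)=O(1)$. Together with (1), this shows that the triple is typical with probability at least $1-1/\Lambda-o(1)$.

Condition on a typical triple. Let $a_0=|I_0|$, $\delta_0=\delta(I_0,J)$ and $v(T)=\delta(I_0\cup T,J)-\delta_0$. The conditional probability of a set $T\subseteq\Gamma_j$ of size $m$ is proportional to

$$W(T)=\prod_{l=1}^m\frac{a_0+l}{d-a_0-l+1}\cdot\frac{g(a_0+m-s)}{g(a_0-s)}\cdot\frac{f(\delta_0+v(T)-t)}{f(\delta_0-t)}.$$

We compare this with

$$W^*(T)=\sigma^mq^{v(T)},\qquad \sigma=\frac{a_0}d\,e^{(\ln g)'(a_0-s)},\qquad q=e^{(\ln f)'(\delta_0-t)}\in[1,e^K].$$

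For each fixed $m$, the Lipschitz bounds give $W(T)=(1+o(1))W^*(T)$ and $\Delta=1-1/q+o(1)$.

For all $m$ and large $r$, both weights are at most $(2e^{3K}(2s+m)/d)^m$. There are at most $(e\Lambda pd/m)^m$ subsets of size $m\ge1$. Their total weight is therefore at most

$$\big(2e^{3K+1}\Lambda\,(2c/m+p)\big)^m.$$

This is bounded for each fixed $m$, and is at most $2^{-m}$ once $m$ and $r$ exceed a constant. Also $W(\emptyset)=W^*(\emptyset)=1$ and $X\le|T|$. So in the conditional version of (2) we may replace $W$ by $W^*$, and $\Delta$ by the constant $1-1/q$, at a cost of $o(1)$. Write $\mathsf P^*$ and $\mathsf E^*$ for the law proportional to $W^*$. The same bound gives $\mathsf E^*X=O(1)$.

The FKG inequality [13] states that if a positive weight on the subsets of a finite set has a supermodular logarithm, then any two decreasing events are nonnegatively correlated. By **F2** and $q\ge1$, it applies to $W^*$. Again by **F2**, the events $\{i\notin A\}$, for $i\in\Gamma_j$, are decreasing in $T$. Moreover,

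$$\mathsf P^*(i\in A)\le\mathsf P^*(i\in T)\le\sigma q=O(r/d)=o(1).$$

It follows that

$$\mathsf P^*(X=0)\ \ge\ \prod_{i\in\Gamma_j}\big(1-\mathsf P^*(i\in A)\big)\ =\ e^{-\mathsf E^*X}-o(1).$$

The tangent line bound $e^{-y}\ge u(1+\beta-y)$ now gives

$$\mathsf P^*(X>0)\le D+u\,\mathsf E^*X+o(1).$$

Multiply by $1-1/q$ and average over the typical triples. The other triples contribute at most $1/\Lambda+o(1)$ to the left side of (2), and a nonnegative amount to the right. Since $\Lambda$ is arbitrary, (2) follows.

**Step 3: A recurrence.** By **F1**,

$$\frac{Z_{b+1}(s,t)}Z=1-\mathsf E[\Delta\mathbf 1_{X>0}],\qquad \frac{Z_b(s,t+1)}Z=1-\mathsf E[\Delta],$$

$$\frac{Z_b(s-1,t)}Z=1-\mathsf E\Big[\Delta\frac{|A|}{|I|}\Big]+o(1).$$

For the last identity, shift the summation index and generate an $(a-1)\times b$ block by deleting a random row from an $a\times b$ block. The boundary terms are negligible by (1), and we read $0/0$ as $0$.

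By **A2**, $\mathsf E[X\mid I,J]\le|A|\,pn/(n-b)$. With (1) and $b=o(n)$, this gives

$$\mathsf E[\Delta X]\le ps\,\mathsf E\big[\Delta|A|/|I|\big]+o(1).$$

Substitute these relations into (2), and write $x=ps$. We obtain

$$Z_{b+1}(s,t)\ge(1-o(1))\Big[D\,Z_b(s,t+1)+ux\,Z_b(s-1,t)+u(1+\beta-x)\,Z_b(s,t)\Big].\tag{3}$$

The additive error $o(Z)$ has been absorbed using $1+\beta-x\ge1+\beta-c>0$.

**Step 4: Solving the recurrence.** For $\kappa\beta<x\le c$, define the positive weights

$$\eta=D/\lambda,\qquad \alpha=\lambda u(x-\kappa\beta),\qquad 1-\eta-\alpha=\lambda u(1+\beta-x).$$

Expand the bracket in (3) as a sum over blocks. For each block, apply the weighted arithmetic–geometric mean inequality to its three terms, with these weights. The Lipschitz bounds give

$$f(y-1)^\eta f(y)^{1-\eta}=e^{o(1)}f(y-\eta),\qquad g(y+1)^\alpha g(y)^{1-\alpha}=e^{o(1)}g(y+\alpha),$$

uniformly in $y$. Hence

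$$Z_{b+1}(s,t)\ge e^{-\ell(x)-o(1)}\,Z_b(s-\alpha,\,t+\eta),\tag{4}$$

where

$$\ell(x)=(1-2\eta)\ln\lambda+\alpha\ln(1-\kappa\beta/x).$$

Apply (4) $k$ times, starting from $Z_k(c/p,\xi/p)$. Each step multiplies $x-\kappa\beta$ by $1-p\lambda u$. Initially $x-\kappa\beta=\beta(1+\lambda)/\lambda^2$, and $c\lambda u=\beta$. So $x-\kappa\beta$ ends at $\beta/\lambda^2+o(1)$. Thus $x$ decreases from $c$ to $\beta+o(1)$, and stays in the permitted range.

Since $\xi=\beta-\eta c$, the quantity $pt$ also ends at $\beta+o(1)$. As $\delta_{a,0}=a$, the single term $a=\lfloor s\rfloor$ shows that the final $Z_0(s,t)$ is at least $e^{-o(r)}$.

Each step lowers $x$ by $p\alpha$. Therefore $p$ times the sum of the costs $\ell$ converges to

$$c(1-2\eta)\ln\lambda+\int_\beta^c\ln(1-\kappa\beta/x)\,dx.$$

An antiderivative of the integrand is $x\ln(1-\kappa\beta/x)-\kappa\beta\ln(x-\kappa\beta)$. The integral equals $(2\beta-c)\ln\lambda-\kappa\beta^2$, so the limit is

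$$2(\beta-\eta c)\ln\lambda-\kappa\beta^2=2\xi\ln\lambda-\psi(\lambda).$$

We conclude that

$$Z_k(c/p,\xi/p)\ge\exp\Big(-\frac{2\xi\ln\lambda-\psi(\lambda)+o(1)}p\Big).\tag{5}$$

**Step 5: Removing the smoothing.** By **F1**,

$$\begin{aligned}Z_k(c/p,\xi/p)&\le\sum_a g(a-c/p)\,e^{K|a-k|}\ \mathsf Ef(\delta_{k,k}-\xi/p)\\&\le O(1)\Big[\mathsf P\Big(\delta_{k,k}\ge\frac{\xi-\varepsilon}p\Big)+e^{-K\varepsilon/p}\Big].\end{aligned}$$

By the choice of $K$, the last term is negligible compared with the right side of (5). This proves the lemma. $\square$

### A.3 Analysis of Algorithm 1

Let $\tau=\mathsf P(\delta_{k,k}>r)$. By Lemma 1, this is the probability that a random block is singular. Recall that $r=C/p$.

**Below the threshold.** Since **A2** only weakens as $C$ grows, we may assume $0.47\le C<(\ln 2)^2$. Apply Lemma 2 with $\lambda=1$, so that $k\le3r$. It gives a constant $\varepsilon'>0$ such that $\mathsf P(\delta\ge(1+\varepsilon')r)\ge e^{-o(r)}$.

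Exchanging one row or column changes $\delta$ by at most one. Exposing the $2k$ indices in turn, Azuma's inequality gives

$$\mathsf P(|\delta-\mathsf E\delta|\ge y)\le2e^{-y^2/(4k)}.$$

Hence $\mathsf E\delta\ge(1+\varepsilon'-o(1))r$. A second application gives $\tau=1-e^{-\Omega(r)}$.

**At or above the threshold.** As a function of $\lambda$, the quantity $\xi$ is continuous, starts at $(\ln2)^2$, and tends to infinity. So we can choose $\lambda$ with $\xi>C$ and $\xi$ as close to $C$ as we wish. By definition, $2\xi\ln\lambda-\psi(\lambda)\le\xi\varphi(\xi)$. Lemma 2, with tolerance less than $\xi-C$, and the continuity of $\varphi$ give $\tau\ge e^{-(\varphi(C)+\varepsilon/2)r}$.

**The pool.** By Lemma 1, $H$ is exactly the set of columns that are clean on $R$. Below the threshold, $|H|\ge n-(r+1)pn\ge n/2$ for large $r$, so step 4 never rejects.

In general, a rejected block contains $r+1$ rows on which fewer than $\gamma n$ columns of $\mathbf M$ are clean, and it contains $r$ of those columns. A random block has this property with probability at most

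$$\binom k{r+1}\binom kr\gamma^r\le4^k\gamma^r.$$

Since $k=O(r)$ and $\tau\ge e^{-O(r)}$, a small constant $\gamma$ makes this at most $e^{-r}\tau$. The expected number of draws is then at most $1/((1-e^{-r})\tau)$, as claimed. Steps 2–4 run $O(1)$ times in expectation, and use at most $2k+n$ tests each time.

**The basis.** Row $i$ has at most $pn$ errors in $H$. Each trial in step 6 therefore succeeds with probability at least

$$\Big(1-\frac{pn}{\gamma n-r}\Big)^{r+1}=e^{-C/\gamma}+o(1).$$

So Part 2 takes $O(d)$ expected tests. By Lemma 1, an accepted minor is clean and $\mathbf M_{R',\omega}$ has rank $r$. The unique solution in step 6 is thus $\hat{\mathbf U}_i=\mathbf U_i\mathbf U_{R'}^{-1}$. Hence $\hat{\mathbf U}=\mathbf U\mathbf U_{R'}^{-1}$, which is a basis of $U$. $\square$

## B Proof of Theorem 2

We first bound the slack of a random pattern. The sum (6) below has the form of the expected number of kernel vectors of a sparse matrix over a field with $\lambda^2$ elements [14]. We need it for all real $\lambda>1$. We obtain it by replacing constraints one at a time, in the spirit of the interpolation method (see [15]).

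**Lemma 3.** *If the positions of a $k\times k$ block are corrupted independently with probability $p$, then for every $\lambda>1$,*

$$\mathsf E\,\lambda^{2\delta}\le(k+1)\,e^{\psi(\lambda)/p}.$$

*Proof.* Let $\kappa=1-\lambda^{-2}$ and $\rho=e^{-p/\kappa}$. Consider two kinds of random constraint on vectors in $\mathbb R^k$.

- A *column constraint* selects each coordinate independently with probability $p$. It requires orthogonality to a standard Gaussian vector on the selected coordinates.
- A *pinning constraint* is vacuous with probability $\lambda^{-2}$. Otherwise it selects each coordinate independently with probability $1-\rho$, and requires the selected coordinates to vanish.

By Lemma 1 with $r=0$, the slack $\delta$ is distributed as the dimension left by $k$ independent column constraints.

Let $V$ be a subspace on which exactly $m$ coordinates are not identically zero. A column constraint lowers $\dim V$ by one when it selects one of these coordinates, and otherwise leaves $V$ unchanged. In expectation, it multiplies $\lambda^{2\dim V}$ by

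$$\lambda^{-2}+\kappa(1-p)^m.$$

A pinning constraint lowers $\dim V$ by at most the number of these coordinates that it selects. Its expected factor is at least

$$\lambda^{-2}+\kappa\big(1-\kappa(1-\rho)\big)^m\ \ge\ \lambda^{-2}+\kappa(1-p)^m.$$

Taking $V$ to be the solution space of the other constraints, we can replace the column constraints by pinning constraints one at a time without decreasing the expectation.

After all the replacements, the dimension is the number of unpinned coordinates. Expand $\lambda^{2\dim}=(1+(\lambda^2-1))^{\dim}$ over subsets of these coordinates to get

$$\mathsf E\lambda^{2\delta}\le\sum_{m=0}^k\binom km(\lambda^2-1)^m\big(\lambda^{-2}+\kappa\rho^m\big)^k.\tag{6}$$

The term $m=0$ equals $1$. For $m\ge1$, define $y>0$ by $\rho^m=1/(1+\lambda y)$, and put $z=1/(1+\lambda/y)$. Then

$$\lambda^{-2}+\kappa\rho^m=\frac{y+\lambda}{\lambda(1+\lambda y)}=\frac1{1+(\lambda^2-1)z}.$$

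By the binomial theorem, $\binom km(\lambda^2-1)^mz^m\le(1+(\lambda^2-1)z)^k$. So the $m$th term of (6) is at most

$$z^{-m}=\exp\Big(\frac\kappa p\ln(1+\lambda y)\ln(1+\lambda/y)\Big).$$

The function $x\mapsto\ln\ln(1+e^x)$ is concave, because its derivative is $(1-e^{-w})/w$ with $w=\ln(1+e^x)$, and this decreases in $w$. Hence

$$\ln(1+\lambda y)\ln(1+\lambda/y)\le\ln^2(1+\lambda).$$

Every term of (6) is therefore at most $e^{\psi(\lambda)/p}$. $\square$

Markov's inequality, optimized over $\lambda$, now gives, for every $k\le d$,

$$\mathsf P(\delta>r)\le(d+1)\,e^{-\varphi(C)r}.\tag{7}$$

**One test.** Consider a fixed test $(\mathbf P,\mathbf Q)$. We may assume that $\mathbf P$ has independent rows and $\mathbf Q$ has independent columns. Let $k$ be the smaller of their ranks, which is the largest possible answer. Choose a set $I$ indexing $k$ independent columns of $\mathbf P$, and a set $J$ indexing $k$ independent rows of $\mathbf Q$.

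Suppose $\delta(I,J)\le r$. The assignment in the proof of Lemma 1 makes $\mathbf M$ invertible on $I\times J$ and zero elsewhere. For that assignment $\mathbf{PMQ}$ has rank $k$, so it has rank $k$ almost surely under **A1**. The probability of any other answer is thus bounded by (7).

**Adaptive tests.** Fix the method's internal randomness, and follow the run in which every test receives its largest possible answer. The tests in this run, and the set it names, do not depend on $G$. The true run differs from it with probability at most $N(d+1)e^{-\varphi(C)r}$.

Suppose the named set has fewer than $r$ positions in some row $i$. Add to $\mathbf U_i$ a nonzero vector orthogonal to the corresponding columns of $\mathbf\Theta$. This preserves the named values. It changes $U$, because the other rows of $\mathbf U$ almost surely have rank $r$. So such a set does not determine $U$.

Otherwise the named set has at least $rd$ positions. They are all clean with probability at most $(1-p)^{rd}\le e^{-Cd}$. Averaging over the internal randomness proves Theorem 2. $\square$

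**Proof of Corollary 1.** The upper bound follows from Theorem 1 and Markov's inequality, with Algorithm 1 naming the minors accepted in step 6.

For the lower bound, take independent errors at rate $C'/r$, where $C'<C$. By Chernoff's bound they satisfy **A2** with probability $1-de^{-\Omega(n/r)}=1-o(1)$. Theorem 2 then forces $N\ge e^{(\varphi(C')-o(1))r}$. Now let $C'$ tend to $C$.

For $C<(\ln2)^2$ and $d=n=r^2$, Theorem 1 uses polynomially many tests, so the lower bound forces $\varphi(C)=0$. Continuity covers $C=(\ln 2)^2$. For larger $C$, we have $\varphi(C)>0$ because $\psi(1)=0$ and $\psi'(1)=2(\ln2)^2$.

Finally, for $\lambda>1$ we have $\lambda\ln(1+1/\lambda)>\ln2>\ln(1+\lambda)/\lambda$. Therefore

$$\ln^2(1+\lambda)-\ln^2\lambda\ \ge\ \ln(1+1/\lambda)\ln(1+\lambda)\ >\ \lambda^{-2}\ln^2(1+\lambda).$$

That is, $\psi(\lambda)>\ln^2\lambda$. So $2\ln\lambda-\psi(\lambda)/C<2\ln\lambda-(\ln^2\lambda)/C\le C$ for every $\lambda>1$, while the value at $\lambda=1$ is $0$. Since the maximum defining $\varphi$ is attained, $\varphi(C)<C$. $\square$
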